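# On the Minimax Regret for Learning to Control Large Networks: A Local Inverse Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning to control an unknown linear system is expensive in high dimension. The regret per state variable grows polynomially with the dimension, and finding a first stabilizing controller can have exponential cost. We show that neither dependence arises in a network whose interactions decay exponentially with distance. For networks of $N$ sites with volume growth of dimension $D$, we propose a three-stage procedure whose expected regret per site over $T$ steps is $O(\sqrt{T\log^D T})$, with a constant independent of $N$. The system may be unstable, no stabilizing controller is given, and each site uses only observations within distance $O(\log T)$. We prove that both the regret and the radius are optimal up to constant factors. The regret lower bound also holds for centralized learners. In addition, we determine the worst-case spatial decay rate of the optimal gain on arbitrary networks.

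***Keywords:*** Online Control, Multi-Agent Reinforcement Learning, Linear Quadratic Regulator, Minimax Regret, Off-Diagonal Decay.

## 1 Introduction

The linear quadratic regulator (LQR) is the basic model of reinforcement learning with continuous states and actions. In power grids, traffic networks and buildings, its state is spread over many sites, and the influence of one site on another weakens with distance. The number of sites can be far larger than the number of time steps available for learning, and each site observes only its surroundings. Much is known about local control of such networks when the dynamics are given. This leaves a basic learning question: *can an unknown network be controlled with sublinear regret per site, uniformly in its size, and at what rate?*

We answer this question for the exponentially decaying networks of Zhang, Li and Li [20], under polynomial volume growth and bounded noise. The minimax regret per site is

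$$\Theta\Big(\sqrt{T\log^D T}\Big).$$

The upper bound is attained by a decentralized method that we call Probe, Regress, Localize (PRL). Its *first stage* stabilizes the whole network in a number of steps independent of $N$ and $T$. Its *second stage* runs one small regression at each site. In its *third stage*, each site computes its own row of the gain by inverting a small principal submatrix of a space-time operator.

### Preliminaries

Let $V$ be a set of $N$ sites with a pseudometric $d$, and let $\mathcal N(i,r)=\{j:d(i,j)\le r\}$. The state $x_t\in\mathbb R^V$ and input $u_t\in\mathbb R^V$ obey

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0.$$

The cost of step $t$ is $x_t^\top Qx_t+u_t^\top Ru_t$. An agent with several variables corresponds to several sites at distance zero. A site without an actuator corresponds to a zero column of $B$.

We write $\|\cdot\|$ for the Euclidean and spectral norms. We write $\|M\|_{\mathsf s}$ for the largest absolute row or column sum of $M$, so that $\|M\|\le\|M\|_{\mathsf s}$. Fix $L\ge2$, $\gamma>0$ and an integer $D\ge1$. Our assumptions are as follows.

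- **(A1)** $|\mathcal N(i,r)|\le L(1+r)^D$ for all $i$ and $r\ge0$.
- **(A2)** $|M_{ij}|\le Le^{-\gamma d(i,j)}$ for $M\in\{A,B,Q,R\}$.
- **(A3)** $Q,R\succeq I$, the pair $(A,B)$ is stabilizable, and the stabilizing solution $P^*$ of the Riccati equation satisfies $\|P^*\|\le L$.
- **(A4)** The vectors $w_t$ are i.i.d. with mean zero and covariance $L^{-1}I\preceq\Sigma_w\preceq LI$. They satisfy $\|w_t\|_\infty\le W:=LT^{1/20}$.

Assumption (A3) says only that some centralized controller has bounded cost. Unless stated otherwise, $c,C>0$ denote constants that depend only on $(L,\gamma,D)$, and "large $T$" means $T\ge C$.

The learner knows $d,Q,R,L,\gamma,D$ and $T$, but not $A$, $B$ or $\Sigma_w$. A policy is *$\kappa$-local* if $u_{t,i}$ depends only on private coins and on the states up to time $t$ and inputs before time $t$ in $\mathcal N(i,\kappa)$. The regret per site is

$$\mathrm{Reg}_T=\frac1N\Big(\mathbb E\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)-TJ^*\Big),\qquad J^*=\operatorname{tr}(P^*\Sigma_w).$$

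Here $J^*$ is the average cost of the optimal *centralized* feedback $u=K^*x$, where $K^*=-(R+B^\top P^*B)^{-1}B^\top P^*A$.

We use two standard facts. With $A_*=A+BK^*$, the identity $P^*=Q+K^{*\top}RK^*+A_*^\top P^*A_*$ gives

$$\|K^*\|\le\sqrt L,\qquad \|A_*^t\|\le\sqrt L\,(1-1/L)^{t/2}.\tag{1}$$

Completing the square in the Bellman equation, summing over time, and dropping the term $-\mathbb E\,x_T^\top P^*x_T$ gives

$$N\,\mathrm{Reg}_T\le C\sum_{t=0}^{T-1}\mathbb E\|u_t-K^*x_t\|^2.\tag{2}$$

Earlier work falls into four groups.

**1)** *Locality with known dynamics.* Spatial decay of optimal controllers was studied for translation-invariant systems in [2], and through operator algebras in [6, 13, 14]. Shin et al. [17] proved exponential decay of $K^*$ for nearest-neighbor interactions. Under (A2), Zhang, Li and Li [20] obtained the rate $1/\mathrm{polylog}\,N$, which leaves open what dependence on $N$ is necessary. Zhou and Matias [21] recently gave locality guarantees, uniform in the network size, through system level synthesis.

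**2)** *Unstructured online LQR.* Regret of order $\sqrt T$ goes back to [1] and is attained by certainty equivalence [12]. Given a stabilizing controller, Simchowitz and Foster [18] found the optimal dependence on the dimension. In our notation it is $\sqrt{NT}$ per site, up to logarithms.

**3)** *Learning without a stabilizing controller.* Chen and Hazan [4] treated controllable systems at an additional cost exponential in the dimension. They showed that such a cost is unavoidable in their model.

**4)** *Structured learning.* The closest regret bound is that of Ibrahimi, Javanmard and Van Roy [10], which is $\sqrt T$ per site up to logarithms in $N$ and $T$. Their learner is centralized and needs exact sparsity, an initial controller and an identifiability condition. Fattahi, Matni and Sojoudi [8] learn distributed controllers for exactly sparse systems. Ye et al. [19] obtain $\sqrt T$ regret under partially nested information, with constants that depend on the dimension. Spatial decay is also used in learning algorithms for networked LQR [15] and for finite networked decision processes [16].

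To our knowledge, no sublinear regret bound independent of $N$ was known under (A1)–(A4), even with a stabilizing controller given.

Section 2 develops the decay estimates behind the method, and Section 3 describes its stages. Section 4 proves the main result, Theorem 4.1. Section 5 proves the matching lower bounds, and Section 6 discusses limitations.

## 2 Motivation for the proposed PRL method

The method rests on three observations: **a)** inversion preserves spatial decay; **b)** the optimal gain can be read off from the inverse of a well-conditioned operator; **c)** a rare estimation failure has little effect far away within $T$ steps.

**a) First motivation.** Jaffard [11] showed that exponential off-diagonal decay passes from a matrix to its inverse. We need a version with uniform constants, which we derive with the conjugation device of Combes and Thomas [5].

**Definition 2.1.** For a matrix $M$ indexed by a countable pseudometric space and for $\theta\ge0$, let

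$$[M]_\theta=\sup_f\|e^{\theta f}Me^{-\theta f}\|.$$

The supremum is over bounded real 1-Lipschitz functions $f$, acting as diagonal matrices.

This norm is submultiplicative, invariant under transposition and nondecreasing in $\theta$. Also $[M]_0=\|M\|$.

**Lemma 2.1.**

1. $|M_{ij}|e^{\theta d(i,j)}\le[M]_\theta\le\big\|(|M_{kl}|e^{\theta d(k,l)})_{k,l}\big\|_{\mathsf s}$.
2. $[M]_{s\theta}\le\|M\|^{1-s}[M]_\theta^s$ for $0\le s\le1$.
3. Let $\Lambda>1$. If $H\succeq\Lambda^{-1}I$ and $[H]_\theta\le\Lambda$, then $[H^{-1}]_{s\theta}\le2\Lambda$ for some $s>0$ depending only on $\Lambda$.
4. Under (A1), if $[M]_c\le C$ and $\|M^t\|\le Ce^{-ct}$ for all $t$, then $\|M^t\|_{\mathsf s}\le C'e^{-c't}$ for all $t$.

*Proof.* For the left inequality in part 1, take $f=\min\{d(j,\cdot),d(i,j)\}$. The right inequality follows from $\|\cdot\|\le\|\cdot\|_{\mathsf s}$.

For part 2, apply the three-lines theorem to $z\mapsto e^{zf}Me^{-zf}$ on the strip $0\le\operatorname{Re}z\le\theta$. The imaginary part of $z$ contributes only a unitary conjugation.

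For part 3, let $F=I-H/\Lambda$. Then $\|F\|\le1-\Lambda^{-2}$ and $[F]_\theta\le2$. By part 2, $[F]_{s\theta}\le1-\Lambda^{-2}/2$ for small $s$. Now sum the series $H^{-1}=\Lambda^{-1}\sum_kF^k$.

For part 4, part 2 gives $[M^t]_{sc}\le(Ce^{-ct})^{1-s}C^{st}$, which decays exponentially for small $s$. Part 1 and (A1) then bound the row and column sums. ∎

**b) Second motivation.** As in [17], we view LQR as one quadratic program over space and time. Let $Z$ be the delay operator on $\ell^2(\mathbb N_0\times V)$, so that $(Zx)_0=0$ and $(Zx)_t=x_{t-1}$. Spatial matrices act separately at each time. Define

$$\mathcal C=[\,I-ZA,\ -ZB\,],\qquad \mathcal Q=\operatorname{diag}(Q,R),\qquad H=\mathcal C\mathcal Q^{-1}\mathcal C^\top.\tag{3}$$

For a site $i$, let $e_{0,i}$ be the unit vector at $(0,i)$, and put

$$b^{(i)}=-ZBR^{-1}e_{0,i},\qquad \lambda^{(i)}=H^{-1}b^{(i)}.\tag{4}$$

**Theorem 2.1.** Assume (A3). Let $\theta>0$ and suppose $[M]_\theta\le\Lambda$ for $M\in\{A,B,Q,R\}$. Then $cI\preceq H\preceq CI$, row $i$ of $K^*$ is the time-zero part of $\lambda^{(i)}$, and

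$$[K^*]_{c\theta}+[P^*]_{c\theta}\le C.$$

Here $c$ and $C$ depend only on $L$ and $\Lambda$.

*Proof.* Given $y$, set $x=(I-ZA_*)^{-1}y$ and $u=K^*x$. Then $\mathcal C(x,u)=y$, and (1) gives $\|(x,u)\|\le C\|y\|$. Thus $\mathcal C$ has a right inverse of norm at most $C$, and $H\succeq cI$.

Give space-time the pseudometric $d(i,j)+|t-t'|/\theta$. Then $[Z]_\theta\le e$, and spatial matrices keep their bounds. Applying Lemma 2.1(3) first to $Q$ and $R$, and then to $H$, gives

$$[Q^{-1}]_{c\theta}+[R^{-1}]_{c\theta}+[H]_{c\theta}+[H^{-1}]_{c\theta}\le C.\tag{5}$$

The optimal noiseless trajectory from $\xi$ minimizes $z^\top\mathcal Qz$ subject to $\mathcal Cz=(\xi,0,0,\dots)$. It is therefore $z=\mathcal Q^{-1}\mathcal C^\top H^{-1}(\xi,0,0,\dots)$. Reading off its cost and its first input gives

$$P^*=(H^{-1})_{00},\qquad K^*=-R^{-1}B^\top(H^{-1})_{10},$$

where the subscripts denote time blocks. The claims follow from the symmetry of $H$ and from (5). ∎

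**Corollary 2.1.**

1. Under (A1)–(A3), $|K^*_{ij}|\le Ce^{-c\,d(i,j)}$ and $\|A_*^t\|_{\mathsf s}\le Ce^{-ct}$.
2. Let $d$ be arbitrary and $N\ge3$. Assume (A2), (A3), and that $A,B,Q,R$ have spectral norm at most $L$. Then
$$|K^*_{ij}|\le C\exp\big(-c\gamma\,d(i,j)/\log N\big),$$
where $c$ and $C$ depend only on $L$.

*Proof.* In part 1, Lemma 2.1(1) gives $[M]_{\gamma/2}\le C$ for the four matrices. Apply Theorem 2.1 and Lemma 2.1(4). In part 2, we have $[M]_\gamma\le NL$. Lemma 2.1(2) gives $[M]_{\gamma/\log N}\le eL$, so Theorem 2.1 applies again. ∎

Part 1 is close to the results in group 1 above, and we use it mainly as a tool. The rate in part 2 is optimal, as Theorem 5.2 will show.

We record one more consequence of (5). Under (A1)–(A3), the vectors

$$\lambda^{(i)},\quad \mathcal Q^{-1}\mathcal C^\top\lambda^{(i)},\quad R^{-1}e_{0,i}\quad\text{have entries of size at most }Ce^{-c(t+d(i,j))}\text{ at }(t,j).\tag{6}$$

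This lets site $i$ approximate its row of $K^*$ from a small principal submatrix of $H$.

**c) Third motivation.** If $N$ is arbitrarily large compared with $T$, some sites will have poor statistical estimates. A union bound over the network is then useless, and one unstable region could dominate the expected cost. We therefore make stabilization deterministic and clip the later correction to the input. A failure then has bounded effect, and that effect is negligible beyond distance $T^2$. By (A1), each site needs a union bound over only $\mathrm{poly}(T)$ others.

## 3 The PRL algorithm for controlling an unknown network

We describe the method for large $T$. For bounded $T$, the input $u=0$ has regret at most $C$.

### 3.1 STAGE-I: Stabilization by probing

Let $G_h=A^{h-1}B$. Without controllability, these impulse responses need not determine $A$. They do determine a stabilizing gain, by a formula that does not involve the dimension.

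**Theorem 3.1.** There are an integer $k$, a number $\delta>0$ and a polynomial $\pi$ in $2k$ noncommuting variables, all depending only on $(L,\gamma,D)$, with the following property. Assume (A1)–(A3), and let $\|\hat G_h-G_h\|\le\delta$ for $1\le h\le k$. Then

$$K_0=\pi(\hat G_1,\dots,\hat G_k,\hat G_1^\top,\dots,\hat G_k^\top)$$

satisfies $\|K_0\|\le C$ and $\|(A+BK_0)^t\|\le Ce^{-ct}$.

The proof, which constructs $\pi$, is in the Appendix.

To estimate $G_h$, we combine the geometrically growing probes of [4] with the grouping of columns used for sparse Jacobians [7]. Fix a radius $r_0$ and a number $a\ge1$. Color the sites in advance so that distinct sites of the same color are more than $2r_0$ apart. A greedy coloring uses at most $\chi=\lceil L(1+2r_0)^D\rceil$ colors.

For $\ell=1,\dots,\chi$, the sites of color $\ell$ apply the input $Wa^\ell$ at time $(\ell-1)k$. All other inputs before time $t_0=k\chi$ are zero. For a site $j$ of color $\ell$, set

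$$(\hat G_h)_{ij}=\frac{x_{(\ell-1)k+h,\,i}}{Wa^\ell}\quad\text{if }d(i,j)\le r_0,$$

and set the remaining entries to zero.

**Lemma 3.1.** For suitable constants $r_0$ and $a$, we have $\|\hat G_h-G_h\|\le\delta$ for all $h\le k$ and every noise sequence bounded by $W$.

*Proof.* Let $\Gamma\ge1$ be a constant that bounds $\|(|M_{ij}|e^{\gamma d(i,j)/2})\|_{\mathsf s}$ for $M=A,B$. This weighted norm is submultiplicative. Hence, in any row or column of $G_h$, the entries at distance greater than $r_0$ have absolute sum at most $\Gamma^ke^{-\gamma r_0/2}$.

Let $j$ have color $\ell$, and let $d(i,j)\le r_0$. Every other site of color $\ell$ is farther than $r_0$ from $i$. Earlier probes and the noise contribute at most $2k\chi\Gamma^{k\chi}Wa^{\ell-1}$ to $x_{(\ell-1)k+h,i}$. Therefore

$$\|\hat G_h-G_h\|_{\mathsf s}\le2L(1+r_0)^D\Big(\Gamma^ke^{-\gamma r_0/2}+\frac{k\chi\Gamma^{k\chi}}a\Big).$$

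Choose $r_0$ large, and then choose $a$ large. ∎

The matrices $\hat G_h$ have range $r_0$, and $\pi$ has constant degree. Thus $K_0$ has constant range, and each site computes its row from observations within a constant radius. In particular, $[K_0]_{\gamma/2}\le C$. By Lemma 2.1(4), the following bounds hold surely:

$$\|K_0\|_{\mathsf s}\le C,\qquad\|(A+BK_0)^t\|_{\mathsf s}\le Ce^{-ct},\qquad\max_{t\le t_0}\|x_t\|_\infty\le CW.\tag{7}$$

### 3.2 STAGE-II: Estimation of the system matrices

Set

$$r=\lceil(2/\gamma)\log T\rceil,\qquad\tau=\lceil\sqrt{Tr^D}\,\rceil,\qquad t_1=t_0+\tau+1.$$

For $t_0\le t<t_1$, apply $u_t=K_0x_t+\eta_t$, where the entries of $\eta_t$ are independent uniform signs.

Site $j$ then regresses $x_{t+1,j}$ on the states and inputs at time $t$ in $\mathcal N(j,r)$. It uses least squares over $t_0<t<t_1$, taking the minimum-norm solution. The coefficients, extended by zero, form row $j$ of $[\hat A,\hat B]$.

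### 3.3 STAGE-III: Local computation of the gain

Let $\kappa=\lceil C_1\log T\rceil$ and $U_i=\{0,\dots,\kappa\}\times\mathcal N(i,\kappa)$. By (6) and (A1), we can choose the constant $C_1$ so that the part of $\lambda^{(i)}$ outside $U_i$ has norm at most $1/T$.

Define $\hat{\mathcal C}$, $\hat H$ and $\hat b^{(i)}$ by substituting $(\hat A,\hat B)$ in (3) and (4). Site $i$ solves

$$\hat H_{U_iU_i}\,\hat\lambda^{(i)}=\hat b^{(i)}_{U_i}.\tag{8}$$

This matrix is invertible because $I-Z\hat A$ is triangular with unit diagonal, so any finitely many rows of $\hat{\mathcal C}$ are independent. Row $i$ of $\hat K$ is the time-zero part of $\hat\lambda^{(i)}$, extended by zero.

For $t\ge t_1$, apply

$$u_t=K_0x_t+\operatorname{clip}\big((\hat K-K_0)x_t\big).\tag{9}$$

Here $\operatorname{clip}$ projects each entry onto $[-C_2W,C_2W]$. The constant $C_2$ is fixed in the proof of Theorem 4.1.

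System (8) has $O(\log^{D+1}T)$ unknowns, and it involves only the rows of $[\hat A,\hat B]$ indexed by $\mathcal N(i,\kappa)$. PRL is therefore $(\kappa+r)$-local.

## 4 Statistical analysis of the PRL controller

Throughout this section we assume (A1)–(A4). In the two lemmas, $T$ is large.

### 4.1 Learning the system matrices

**Lemma 4.1.** There is a set of *good* sites, determined by the history up to time $t_1$, that contains each given site with probability at least $1-e^{-cT^{1/20}}$ and has the following property. Let $\Delta$ be $[\hat A-A,\hat B-B]$ with the rows of all other sites replaced by zero. Then

$$\|\Delta\|\le T^{-1/9}\ \text{ surely},\qquad\mathbb E\|\Delta\|_F^2\le CNr^D/\tau.$$

*Proof.* Write $z_t=(x_t,u_t)$. By (7), $\|z_t\|_\infty\le CW$ for $t<t_1$. Conditional on STAGE-I, and for $t_0\le t<t_1$, the mean of $z_t$ has entries of size at most $CWe^{-c(t-t_0)}$. Its covariance is at most $CI$. Since $W^2\le C\tau$, every coordinate $l$ satisfies

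$$\sum_{t<t_1}\mathbb E z_{t,l}^2\le C\tau.\tag{10}$$

For $t_0<t<t_1$, the innovation of $z_t$ given the history through $z_{t-1}$ is $(w_{t-1},K_0w_{t-1}+\eta_t)$. Since $\Sigma_w\succeq L^{-1}I$ and $\|K_0\|\le C$, its covariance is at least $2c_0I$ for a constant $c_0>0$. The conditional second moment of $z_t$ has the same lower bound.

Fix $j$, and let $\zeta_t$ be its vector of regressors, which has dimension at most $Cr^D$. Let $\beta_j$ be the corresponding part of row $j$ of $[A,B]$. The omitted coefficients have absolute sum at most $Ce^{-\gamma r/2}\le C/T$. Hence

$$x_{t+1,j}=\beta_j^\top\zeta_t+\omega_t+w_{t,j},\qquad|\omega_t|\le CW/T.$$

With sums over $t_0<t<t_1$, put

$$S_j=\frac1\tau\sum_t\zeta_t\zeta_t^\top,\qquad m_j=\frac1\tau\sum_t\zeta_tw_{t,j}.$$

Call $j$ good if $S_j\succeq c_0I$ and $\|m_j\|_\infty\le\tau^{-1/4}$.

Each entry of $m_j$ is an average of martingale differences bounded by $CW^2$. So is each entry of $S_j$ minus the average conditional second moment. By Azuma's inequality, such an average exceeds $\tau^{-1/4}$ in absolute value with probability at most

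$$2e^{-c\sqrt\tau/W^4}\le2e^{-c'T^{1/20}}.$$

Since $r^D\tau^{-1/4}\to0$, a union bound over $Cr^{2D}$ entries proves the probability claim.

For a good site, the normal equations give

$$\|\hat\beta_j-\beta_j\|\le c_0^{-1}\|m_j\|+c_0^{-1/2}\max_t|\omega_t|.$$

Orthogonality of martingale differences and (10) give $\mathbb E\|m_j\|^2\le Cr^D/\tau$. This proves the Frobenius bound.

Finally, the entries of $\Delta$ at distance at most $r$ have size at most $Cr^{D/2}\tau^{-1/4}$. Each row and column has at most $Cr^D$ of them, and its other entries have absolute sum at most $C/T$. Since $\tau\ge\sqrt T$, we obtain $\|\Delta\|_{\mathsf s}\le T^{-1/9}$. ∎

### 4.2 Learning the optimal gain

Call $i$ *clean* if every site in $\mathcal N(i,\kappa)$ is good. Define $\tilde K$ by taking its $i$-th row from $\hat K$ if $i$ is clean, and from $K^*$ otherwise. This matrix is used only in the analysis.

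**Lemma 4.2.** We have $\mathbb E\|\tilde K-K^*\|_F^2\le CNr^D/\tau$. Moreover, $\|\tilde K\|_{\mathsf s}\le C$ and $\|(A+B\tilde K)^t\|_{\mathsf s}\le Ce^{-ct}$ hold surely.

*Proof.* Let $\mathcal E=-Z\Delta$ and $H'=(\mathcal C+\mathcal E)\mathcal Q^{-1}(\mathcal C+\mathcal E)^\top$. Theorem 2.1 and Lemma 4.1 give $cI\preceq H'\preceq CI$.

Fix a clean site $i$ and drop it from the notation. The rows of $\hat{\mathcal C}$ and $\mathcal C+\mathcal E$ indexed by $U$ agree. Hence $\hat H_{UU}=H'_{UU}$ and $\hat b_U=b'_U$, where

$$b'=b+\mathcal E\,(0,R^{-1}e_{0,i}).$$

Let $\lambda^{\rm out}$ be the part of $\lambda$ outside $U$. From (8) and $H\lambda=b$,

$$H'_{UU}(\hat\lambda-\lambda_U)=\big(b'-b-(H'-H)\lambda+H'\lambda^{\rm out}\big)_U.$$

Also $H'-H=\mathcal E\mathcal Q^{-1}\mathcal C^\top+(\mathcal C+\mathcal E)\mathcal Q^{-1}\mathcal E^\top$. Since $H'_{UU}\succeq cI$ and $\|\lambda^{\rm out}\|\le1/T$, the error in row $i$ satisfies

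$$\|\hat K_i-K_i^*\|\le C\Big(\frac1T+\|\mathcal E(0,R^{-1}e_{0,i})\|+\|\mathcal E\mathcal Q^{-1}\mathcal C^\top\lambda\|+\|\mathcal E^\top\lambda\|\Big).$$

Let $\delta_j^2$ be the sum of the squared norms of the row and the two columns of $\Delta$ indexed by $j$. Expand the three vectors in (6) in the coordinate basis, apply the triangle inequality, and sum over time. This gives

$$\|\hat K_i-K_i^*\|\le\frac CT+C\sum_je^{-c\,d(i,j)}\delta_j.\tag{11}$$

By (A1), the matrix $(e^{-c\,d(i,j)})$ has bounded row and column sums. Also $\sum_j\delta_j^2=2\|\Delta\|_F^2$. Squaring (11) and summing over clean sites gives

$$\|\tilde K-K^*\|_F^2\le CN/T^2+C\|\Delta\|_F^2.$$

The first claim now follows from Lemma 4.1.

Since $\delta_j\le\sqrt3\|\Delta\|$, inequality (11) also bounds every entry of $\tilde K-K^*$ by $CT^{-1/9}$. At distances greater than $\kappa$, each entry is either $0$ or $-K^*_{ij}$. Hence

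$$\|\tilde K-K^*\|_{\mathsf s}\le C\kappa^DT^{-1/9}+Ce^{-c\kappa},$$

which tends to zero as $T\to\infty$. By Corollary 2.1(1), there is a constant $p$ with $\|A_*^p\|_{\mathsf s}\le1/4$. For large $T$, it follows that $\|(A+B\tilde K)^p\|_{\mathsf s}\le1/2$. This proves the remaining claims. ∎

### 4.3 The regret bound

**Theorem 4.1.** Under (A1)–(A4), for every $N\ge1$ and $T\ge2$, the PRL policy is $(C\log T)$-local and satisfies

$$\mathrm{Reg}_T\le C\sqrt{T\log^DT}.$$

The constant $C$ depends only on $(L,\gamma,D)$.

*Proof.* We may assume that $T$ is large. Locality was checked in Section 3. We bound the right side of (2). By (10), the times before $t_1$ contribute at most $CN\tau$.

*A comparison trajectory.* Start from $\tilde x_{t_1}=x_{t_1}$ and use the same noise to define

$$\tilde u_t=\tilde K\tilde x_t,\qquad\tilde x_{t+1}=A\tilde x_t+B\tilde u_t+w_t.$$

Lemma 4.2 and (7) bound the sup norms of $\tilde x_t$, $\tilde u_t$ and $(\tilde K-K_0)\tilde x_t$ by $CW$. This constant does not involve the clipping level, and we take it as $C_2$.

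The matrix $\tilde K$ is independent of the noise from time $t_1$ onward. Conditional on the history up to $t_1$, the mean of $\tilde x_t$ has norm at most $CW\sqrt N e^{-c(t-t_1)}$, and its covariance is at most $CI$. Therefore

$$\sum_{t=t_1}^{T-1}\mathbb E\|\tilde u_t-K^*\tilde x_t\|^2\le CNW^2+CT\,\mathbb E\|\tilde K-K^*\|_F^2\le CN\Big(W^2+\frac{Tr^D}\tau\Big).\tag{12}$$

*Comparison with the actual trajectory.* By (7) and the clipping in (9), $\|x_t\|_\infty+\|u_t\|_\infty\le CW$ at all times.

Fix a site $i$. Let $\Omega_i$ be the event that all sites within distance $T^2+\kappa$ of $i$ are good. By (A1) and Lemma 4.1,

$$\Pr(\Omega_i^c)\le L(1+T^2+\kappa)^De^{-cT^{1/20}}\le T^{-2}.$$

Define

$$h_t=\max_je^{-d(i,j)/\kappa}|x_{t,j}-\tilde x_{t,j}|,\qquad g_t=\max_je^{-d(i,j)/\kappa}|u_{t,j}-\tilde u_{t,j}|.$$

At a clean site $j$, the rule (9) evaluated at $\tilde x_t$ returns $\tilde u_{t,j}$, because the clipping is inactive. The rule at $j$ reads only $\mathcal N(j,\kappa)$ and is $C$-Lipschitz in the sup norm. On $\Omega_i$, every site that is not clean is farther than $T^2$ from $i$. Thus, on $\Omega_i$,

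$$g_t\le Ch_t+CWe^{-T^2/\kappa}.$$

Since $1/\kappa\le\gamma/2$, assumptions (A1) and (A2) give $h_{t+1}\le C(h_t+g_t)$. Starting from $h_{t_1}=0$, we obtain on $\Omega_i$

$$h_t+g_t\le C^TWe^{-T^2/\kappa}\le1/T\qquad(t_1\le t<T).$$

Outside $\Omega_i$ we use the sure bound $CW$. It follows that

$$\mathbb E\big(|x_{t,i}-\tilde x_{t,i}|^2+|u_{t,i}-\tilde u_{t,i}|^2\big)\le C/T.\tag{13}$$

*Conclusion.* Write

$$u_t-K^*x_t=(\tilde u_t-K^*\tilde x_t)+(u_t-\tilde u_t)-K^*(x_t-\tilde x_t).$$

Combining (2), (12) and (13) gives

$$\mathrm{Reg}_T\le C\Big(\tau+W^2+\frac{Tr^D}\tau+1\Big)\le C\sqrt{T\log^DT}.\qquad∎$$

**Remark 1.** Suppose that $w_t$ is standard Gaussian. The event $\max_{t<T}\|w_t\|_\infty\le W$ has probability at least $1-2NTe^{-W^2/2}$. Conditional on this event, the noise is still i.i.d. and satisfies (A4). Theorem 4.1 therefore bounds the conditional expected regret, and the event has high probability once $T$ exceeds a fixed power of $\log N$.

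## 5 Tightness of the bounds

All examples in this section place two sites, carrying variables $s$ and $y$, at each of $n$ locations. Thus $N=2n$. We take $Q=I$, $\Sigma_w=I$ and

$$s_{t+1}=w'_t,\qquad y_{t+1}=Fs_t+\Theta u_t+w_t,\qquad\|F\|\le1.\tag{14}$$

Inputs at the $s$-sites have unit cost and no effect, so we set them to zero. From now on, $u$ and $R$ refer to the $y$-sites.

The zero input shows that $\|P^*\|\le2$ and $J^*\le3n$. An input affects only the next value of $y$. The optimal feedback is therefore $u=Ks$, with

$$K=-(R+\Theta^\top\Theta)^{-1}\Theta^\top F.$$

For $1\le t\le T-2$, completing the square gives

$$\mathbb E\big(\|s_t\|^2+u_t^\top Ru_t+\|y_{t+1}\|^2\big)\ge J^*+\mathbb E\|u_t-Ks_t\|^2.$$

Adding the cost of $u_0$ and using $s_0=0$, we find that every policy satisfies

$$\mathrm{Reg}_T\ge\frac1{2n}\sum_{t=0}^{T-2}\mathbb E\|u_t-Ks_t\|^2-3.\tag{15}$$

### 5.1 Optimality of the regret

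The proof uses the tradeoff between information and regret from [3, 18], together with the van Trees inequality [9], as in [22]. The logarithmic factor counts the couplings at each site that (A2) allows to have size $T^{-1/4}$.

**Theorem 5.1.** Let $L\ge2^{D+1}$ and let $T$ be large. Take the locations to be the torus $\mathbb Z_m^D$ with the sup metric, where $m\ge1+(\log T)/(2\gamma)$. For every policy, including centralized and randomized ones, there is a system satisfying (A1)–(A4) on which

$$\mathrm{Reg}_T\ge c\sqrt{T\log^DT}.$$

*Proof.* Take $F=R=I$ in (14), and set

$$\rho=\Big\lfloor\frac{\log T}{4\gamma}\Big\rfloor,\qquad q=(2\rho+1)^D,\qquad\varepsilon=(Tq)^{-1/4}.$$

Let $\varphi_a(v)=a^{-1}\cos^2(\pi v/2a)$ on $[-a,a]$, extended by zero. This is a $C^1$ density with Fisher information $\pi^2/a^2$.

Give the noise independent entries with density $\varphi=\varphi_{a_0}$, where $a_0=(1/3-2/\pi^2)^{-1/2}<3$. They have variance one and Fisher information less than $2$. Draw the $nq$ entries $\Theta_{ij}$ with $d(i,j)\le\rho$ independently from $\varphi_\varepsilon$, and set the other entries to zero. Since $\varepsilon\le e^{-\gamma\rho}$, every such system satisfies (A1)–(A4).

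Expectations below include this prior. Let $\mathcal R=\sum_{t=0}^{T-2}\mathbb E\|u_t-Ks_t\|^2$. By (15), it suffices to prove that $\mathcal R\ge n\sqrt{Tq}/50$. We may assume that $\mathcal R\le n\sqrt{Tq}=n\varepsilon^{-2}$. Since $\|K\|_F^2\le\|\Theta\|_F^2\le nq\varepsilon^2$, we then have

$$\sum_{t=0}^{T-2}\mathbb E\|u_t\|^2\le2\mathcal R+2Tnq\varepsilon^2\le4n\varepsilon^{-2}.\tag{16}$$

Fix $1\le t\le T-2$. Let $\mathcal G_t$ be generated by the policy's random seed, by $s_1,\dots,s_{t-1}$, and by $y_1,\dots,y_t$. Given the seed, the joint density of $\Theta$ and these observations is $C^1$ in $\Theta_{ij}$ and vanishes at $\Theta_{ij}=\pm\varepsilon$. Its logarithmic derivative is

$$\sigma_{ij}=\frac{\varphi_\varepsilon'}{\varphi_\varepsilon}(\Theta_{ij})-\sum_{t'<t}\frac{\varphi'}{\varphi}(w_{t',i})\,u_{t',j}.$$

The terms are orthogonal, so

$$\mathbb E\sigma_{ij}^2\le\pi^2\varepsilon^{-2}+2\sum_{t'<t}\mathbb Eu_{t',j}^2.$$

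By (16), the average of $\mathbb E\sigma_{ij}^2$ over the $nq$ pairs is at most $18\varepsilon^{-2}$.

For any bounded $\mathcal G_t$-measurable estimator $\hat\Theta$, integration by parts gives $\mathbb E[(\hat\Theta_{ij}-\Theta_{ij})\sigma_{ij}]=1$. The Cauchy–Schwarz and Jensen inequalities now yield

$$\mathbb E\|\hat\Theta-\Theta\|_F^2\ge nq\varepsilon^2/18.\tag{17}$$

Apply (17) to $\hat\Theta=-\bar K^\top$, where $\bar K=\mathbb E[K\mid\mathcal G_t]$. We have

$$\|K+\Theta^\top\|_F\le\|\Theta\|^2\|\Theta\|_F\le(q\varepsilon)^2\sqrt{nq}\,\varepsilon,$$

and $q\varepsilon\to0$ as $T\to\infty$. Hence $\mathbb E\|K-\bar K\|_F^2\ge nq\varepsilon^2/40$ for large $T$.

The input $u_t$ is determined by $\mathcal G_t$ and $s_t$, and $s_t$ is independent of $(\Theta,\mathcal G_t)$. Therefore

$$\mathbb E\|u_t-Ks_t\|^2\ge\mathbb E\|(K-\bar K)s_t\|^2=\mathbb E\|K-\bar K\|_F^2.$$

Summing over $t$ gives $\mathcal R\ge(T-2)nq\varepsilon^2/40\ge n\sqrt{Tq}/50$. ∎

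These systems are open-loop stable. The lower bound therefore holds even when a stabilizing controller is given.

### 5.2 Optimality of the radius and of the decay rate

**Theorem 5.2.**

1. Let $L\ge2^{D+1}$, let $\kappa\ge0$ be an integer, and let $m\ge2\kappa+2$. There is a system on $\mathbb Z_m^D$ satisfying (A1)–(A4) on which every $\kappa$-local policy has
$$\mathrm{Reg}_T\ge\tfrac18(T-2)e^{-2\gamma(\kappa+1)}-3.$$
Consequently, the rate of Theorem 4.1 requires $\kappa=\Omega(\log T)$.
2. Let $L\ge3$ and fix $p\ge0$. Suppose that $|K^*_{ij}|\le N^pe^{-\theta_Nd(i,j)}$ holds for all systems with $N$ sites covered by Corollary 2.1(2), for all large $N$. Then $\theta_N=O(\gamma/\log N)$ along $N=2m^2$.

*Proof.* For part 1, let $\Pi$ be the translation by $\kappa+1$ along the first axis. Take $\Theta=R=I$ and $F=e^{-\gamma(\kappa+1)}\Pi$, with the noise of Theorem 5.1. Then $K=-F/2$. For $t\ge1$, a $\kappa$-local input $u_{t,i}$ is independent of $(\Pi s_t)_i$, which has mean zero and variance one. Hence

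$$\mathbb E\|u_t-Ks_t\|^2\ge ne^{-2\gamma(\kappa+1)}/4,$$

and (15) gives the claim.

For part 2, arrange $n=m^2$ locations in $m$ layers of size $m$. Put distinct locations in layers $\ell$ and $\ell'$ at distance

$$\gamma^{-1}(\log m)\max\{1,|\ell-\ell'|\}.$$

Let $M_{ij}=1/(2m)$ for locations in adjacent layers, and let $M_{ij}=0$ otherwise. Then $\|M\|\le1$. Take $F=\Theta=I$ and $R=2I-M$. The hypotheses of Corollary 2.1(2) hold with $L=3$, and

$$K=-(3I-M)^{-1}=-\sum_{k\ge0}3^{-k-1}M^k.$$

All entries of $M$ are nonnegative. For $i$ in the first layer and $j$ in the last, the term $k=m-1$ gives $|K_{ij}|\ge6^{-m}/m$. Their distance is $(m-1)\gamma^{-1}\log m$. The assumed bound therefore forces $\theta_N\le(\log6+o(1))\,\gamma/\log m$. ∎

Thus the dependence on $N$ in [20] cannot be removed on arbitrary metric spaces, and the correct loss in the rate is a single logarithm.

## 6 Conclusions and further research

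For stabilizable networks with exponentially decaying interactions and $D$-dimensional volume growth, the minimax regret per site is of order $\sqrt{T\log^DT}$. A policy of radius $O(\log T)$ attains this rate from one trajectory, for every network size. Giving the learner global observations and a stabilizing controller would improve only the constant.

Three questions remain. **a)** The probing amplitudes make our constant very large as a function of $(L,\gamma,D)$, and we have not determined the best dependence on these parameters. **b)** For Gaussian noise, Remark 1 gives only a conditional bound. An unconditional bound independent of $N$ would need a way to recover locally from a failure of STAGE-I. **c)** The comparison argument in Theorem 4.1 uses both polynomial growth and exponential decay. It does not cover expander graphs or power-law interactions.

## Appendix: Proof of Theorem 3.1

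We use only the bounds on $\|A\|$, $\|B\|$ and $\|P^*\|$. Let $K^\circ$ be the optimal gain for the costs $Q=R=I$. Its value matrix is at most $P^*$, so (1) also holds for $K^\circ$ and $A_\circ=A+BK^\circ$. For $t\ge1$, put $X_t^\circ=A_\circ^{t-1}B$. Then $\|X_t^\circ\|\le Ce^{-ct}$.

*Step 1: a sufficient condition for stability.* Suppose that $K_0=K^\circ+E$, where

$$\|E\|\le C,\qquad\sum_{t\ge1}\|EX_t^\circ\|\le\tfrac12.\tag{18}$$

Let $x_t=(A+BK_0)^t\xi$ and $e_t=Ex_t$. Then

$$x_t=A_\circ^t\xi+\sum_{s<t}X_{t-s}^\circ e_s.$$

Apply $E$, sum the norms over a finite horizon, and use (18). This gives $\sum_t\|e_t\|\le C\|\xi\|$, uniformly in the horizon. Substituting back gives $\sum_t\|x_t\|\le C\|\xi\|$.

The same bound holds when the trajectory is started at $x_t$. So the tail sums $\sigma_t=\sum_{s\ge t}\|x_s\|$ satisfy $\sigma_{t+1}\le(1-1/C)\sigma_t$. Hence $\|(A+BK_0)^t\|\le Ce^{-ct}$.

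*Step 2: a gain that satisfies the condition.* For $\mu>0$, define

$$\Xi=\sum_{t\ge1}X_t^\circ X_t^{\circ\top},\qquad K_\mu=K^\circ\,\Xi\,(\Xi+\mu I)^{-1}.$$

Then $K_\mu-K^\circ=-\mu K^\circ(\Xi+\mu I)^{-1}$, which has norm at most $\sqrt L$. We have $X_t^\circ X_t^{\circ\top}\preceq\Xi$, and $\mu^2v/(v+\mu)^2\le\mu$ for all $v\ge0$. Therefore

$$\|(K_\mu-K^\circ)X_t^\circ\|\le\sqrt L\,\min\{\sqrt\mu,\,Ce^{-ct}\}.$$

Fix a constant $\mu$ for which the sum of these bounds over $t$ is at most $1/4$. There is then a constant $\varepsilon_0>0$ such that every $K_0$ with $\|K_0-K_\mu\|\le3\varepsilon_0$ satisfies (18).

*Step 3: approximation from impulse responses.* Start the noiseless system at $x_1=Bv$, and minimize $\sum_{t=1}^k(\|x_t\|^2+\|u_t\|^2)$. The states are

$$x_t=G_tv+\sum_{1\le s<t}G_{t-s}u_s.$$

In stacked form, write this as $x=gv+\mathcal Tu$. The minimizer is $u_t=Y_tv$, with states $x_t=X_tv$, where

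$$Y=-(I+\mathcal T^\top\mathcal T)^{-1}\mathcal T^\top g,\qquad X=g+\mathcal TY.\tag{19}$$

Let $J_t$ be the cost of this trajectory from time $t$ to time $k$. The feedback $K^\circ$ is a competitor from time $t$ onward, so $J_t\le L\|x_t\|^2$. It follows that

$$J_{t+1}\le J_t-\|x_t\|^2\le(1-1/L)J_t.$$

In particular, $x_{k+1}=Ax_k+Bu_k$ has norm at most $Ce^{-ck}\|v\|$.

Continue the trajectory from time $k+1$ with the feedback $K^\circ$. Its total cost exceeds the infinite-horizon optimum by at most $L\|x_{k+1}\|^2$. The optimal trajectory is the point of least norm in the affine space of square-summable trajectories starting at $Bv$. The Pythagorean theorem therefore gives

$$\|X_t-X_t^\circ\|+\|Y_t-K^\circ X_t^\circ\|\le Ce^{-ck}\qquad(1\le t\le k).$$

Consequently, the matrix

$$\Phi_k=\Big(\sum_{t=1}^kY_tX_t^\top\Big)\Big(\sum_{t=1}^kX_tX_t^\top+\mu I\Big)^{-1}\tag{20}$$

satisfies $\|\Phi_k-K_\mu\|\le Cke^{-ck}$. Fix a constant $k$ for which this bound is at most $\varepsilon_0$.

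*Step 4: a polynomial formula.* Equations (19) and (20) express $\Phi_k$ in terms of $G_1,\dots,G_k$ and their transposes, using sums, products and two inversions. Each inverted matrix is symmetric, with spectrum in a fixed compact subinterval of $(0,\infty)$.

Replace the two inverses by sufficiently long truncations of their Neumann series. This yields a polynomial $\pi$ whose value at the true impulse responses is within $\varepsilon_0$ of $\Phi_k$ for every admissible system.

A fixed noncommutative polynomial is Lipschitz in spectral norm on bounded sets, with a constant independent of the dimension. Choose $\delta$ so that replacing each $G_h$ by $\hat G_h$ changes the value of $\pi$ by at most $\varepsilon_0$. Then $\|K_0-K_\mu\|\le3\varepsilon_0$, and Steps 1 and 2 complete the proof. ∎
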